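# Subgame-perfect and Wardrop equilibria in strongly monotone multistage aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic aggregative games in which $M$ agents act over $T$ stages and observe all past actions. For uniformly bounded convex individual constraints, convex individual costs and a strongly monotone Lipschitz price, we prove that the population average at every subgame-perfect equilibrium is within $O(M^{-1/2^T})$ of the Wardrop average, in root mean square. The rate is optimal, uniformly in $T$: it is attained by games, depending on $M$, whose subgame-perfect equilibrium is unique. The Wardrop approximation therefore holds uniformly over this class if and only if $\log_2\log_2 M-T\to\infty$. For affine prices and $T\ge2$ the optimal rate is $M^{-1/2^{T-1}}$, and no fixed number of bounded derivatives removes the threshold. We also show that one coupling constraint, priced by its dual variable, can prevent convergence with only two stages. Finally, we give an electric vehicle charging game, with data independent of $M$, in which some equilibrium converges no faster than $M^{-1/2^{T-2}}$.

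## I. Introduction

Large populations of selfish agents are commonly analyzed through the Wardrop equilibrium, in which each agent treats the population average as fixed. The justification is that a single agent contributes little to that average. Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] made this quantitative for heterogeneous constrained agents. When agents pay a strongly monotone price, the Nash and Wardrop averages are at distance $O(M^{-1/2})$.

The leading applications, such as the charging of electric vehicles [2], unfold over time. They are covered in [1] by regarding an entire schedule as a single decision, so that agents commit at the start. An agent who watches the grid load and replans faces a different problem, because he also influences the average through the reactions of everybody else. We determine how large this indirect influence can be.

### Subgame-perfect and Wardrop equilibria

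The equilibrium concept for agents who replan is subgame perfection. Whether it approaches price-taking behavior in large populations is a question that goes back to Fudenberg and Levine [3]. For strongly monotone games with bounded convex individual constraints, we prove the following.

- Every subgame-perfect equilibrium, including mixed and history-dependent ones, has its average within $O(M^{-1/2^T})$ of the Wardrop average in root mean square. No regularity of the strategies is assumed.
- This rate is attained by games with a *unique* subgame-perfect equilibrium, so no equilibrium selection can improve it. Each round of observation halves the exponent.
- After $\log_2\log_2M+O(k)$ stages, a price perturbation of size $1/M$ in the $C^k$ norm can move the unique equilibrium of a linear-quadratic game by a constant, without moving the Wardrop equilibrium.

As in [1], the data of the games may vary with $M$, subject to uniform bounds. Section IV-A compares these results with earlier work.

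### Coupling constraints

The static bounds of [1] are unaffected by constraints that couple the agents. With feedback this is no longer so. We give a two-stage game with one coupling constraint, priced by its dual variable, whose unique equilibrium stays at constant distance from the Wardrop equilibrium.

### Application

Slow convergence also occurs in a fixed model. We exhibit it for some equilibrium of a charging game with two types of vehicles, quadratic costs and an affine price.

*Organization:* Sections II and III contain the model and a preliminary lemma. Section IV gives the main results, and Section V constructs the extremal games. Sections VI and VII treat coupling constraints and the application.

*Notation:* $\|\cdot\|$ is the Euclidean norm, or the induced norm for derivatives. For a random vector $Z$, $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$. $\Pi$ is the projection onto $[-1,1]$, and $(s)_+:=\max\{s,0\}$. We set $\ell_M:=\lceil\log_2\log_2M\rceil$. A map $F$ is strongly monotone with constant $\alpha>0$ if $(F(x)-F(y))^\top(x-y)\ge\alpha\|x-y\|^2$ on its domain.

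## II. Problem formulation

Agent $i\in\{1,\dots,M\}$ builds a schedule $x^i=[x^i_1;\dots;x^i_T]\in\mathcal X^i\subset\mathbb R^n$, where the block $x^i_t$ is his action at stage $t$. The blocks may have any dimension. His cost is

$$J^i(x^i,\sigma(x)),\qquad \sigma(x):=\frac1M\sum_{j=1}^Mx^j .$$

The set $\mathcal X^i$ may link different stages, so it can describe linear dynamics with state and input constraints. We write $\mathcal X:=\prod_i\mathcal X^i$. There are no coupling constraints except in Section VI.

A *history* $h$ of length $t\in\{0,\dots,T\}$ lists the first $t$ actions of all agents in some $x\in\mathcal X$. Let $\mathcal X^i(h)$ be the set of schedules in $\mathcal X^i$ that agree with $h$, and let $\mathcal X(h):=\prod_i\mathcal X^i(h)$. At each stage the agents observe the history and simultaneously choose actions that extend it to a longer history.

### A. Equilibrium definitions

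A *strategy* selects a feasible action as a Borel function of the history and of a private random draw. Draws are independent across agents and stages.

**Definition 1 (Subgame-perfect equilibrium).** A strategy profile is a subgame-perfect equilibrium if, starting from any history, no agent can reduce his expected cost by changing his own strategy. We denote its outcome from the empty history by $x_{\rm S}$. □

A deviation that remembers earlier private draws is not profitable either, since it becomes an ordinary strategy once the draws are fixed.

**Definition 2 (Wardrop equilibrium).** A point $\bar x\in\mathcal X(h)$ is a Wardrop equilibrium at the history $h$ if

$$J^i(\bar x^i,\sigma(\bar x))\le J^i(x^i,\sigma(\bar x))\quad\text{for all } i \text{ and all } x^i\in\mathcal X^i(h). \qquad\square$$

At the empty history this is the Wardrop equilibrium of [1]. We refer to the Nash equilibrium of [1], in which schedules are chosen once, as *open-loop*.

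## III. Wardrop equilibria of the subgames

**Assumption 1.** The sets $\mathcal X^i$ are non-empty, compact and convex. They lie in a convex set $\mathcal X^0$ whose points have norm at most $R$. □

The next assumption has two alternatives, which correspond to statements 3) and 2) of [1, Theorem 1].

**Assumption 2.** For some $0<\alpha\le L$, one of the following holds.

a) $J^i(x^i,z)=v^i(x^i)+p(z)^\top x^i$. Each $v^i$ is convex and continuous, and $p$ is $L$-Lipschitz and strongly monotone with constant $\alpha$ on $\mathcal X^0$. In this case we set
$$L_2:=RL,\qquad B:=RL/\alpha,\qquad \tau:=1.$$

b) Each $J^i(x^i,z)$ is convex and differentiable in $x^i$, and $L_2$-Lipschitz in $z\in\mathcal X^0$ with $L_2>0$. The gradient $\nabla_{x^i}J^i(x^i,z)$ is $L$-Lipschitz in each argument. The operator $F_{\rm W}(x):=[\nabla_{x^i}J^i(x^i,z)_{|z=\sigma(x)}]_{i=1}^M$ is strongly monotone on $\mathcal X$ with constant $\alpha$. In this case we set
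$$B:=\max\{2RL/\alpha,\ 2LL_2/\alpha^2\},\qquad \tau:=\alpha/L. \qquad\square$$

In both cases $B\ge R$, and $J^i$ is $L_2$-Lipschitz in $z$.

**Lemma 1.** Let Assumptions 1 and 2 hold. At every history $h$ a Wardrop equilibrium $\bar x$ exists, and its average $w(h):=\sigma(\bar x)$ is unique. Moreover:

1) For $x\in\mathcal X(h)$ and $\hat x:=(1-\tau)x+\tau\bar x$,
$$\|\sigma(x)-w(h)\|^2\le\frac{B}{L_2M}\sum_{i=1}^M\big[J^i(x^i,\sigma(x))-J^i(\hat x^i,\sigma(x))\big].\tag{1}$$

2) If $h$ and $\tilde h$ have equal length and differ only in the actions of one agent, then $\|w(h)-w(\tilde h)\|\le 2B/M$. □

The proof is in the Appendix. We write $\sigma_{\rm W}$ for the Wardrop average at the empty history.

## IV. Distance between subgame-perfect and Wardrop equilibria

**Theorem 1.** Let Assumptions 1 and 2 hold.

1) Every subgame-perfect equilibrium satisfies
$$\|\sigma(x_{\rm S})-\sigma_{\rm W}\|_{L^2}\le 6B\,M^{-1/2^{T}}.$$

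2) If Assumption 2a) holds with $p$ affine and $T\ge2$, the bound improves to $6B\,M^{-1/2^{T-1}}$. □

*Proof.* 1) Fix the equilibrium. An *$i$-play from $h$* is the random outcome obtained from $h$ when agent $i$ behaves arbitrarily and the others follow the equilibrium.

We measure the influence of one agent when $k$ stages remain by

$$e_k:=\sup\|\sigma(x)-\sigma(\tilde x)\|_{L^2}.$$

The supremum is over all agents $i$, all histories $h,\tilde h$ of length $T-k$ that differ at most in the actions of $i$, and all $i$-plays $x$ from $h$ and $\tilde x$ from $\tilde h$, with any joint distribution. Clearly $e_0\le 2B/M$ and $e_k\le 2B$.

Fix $k\ge1$ and a history $h$ of length $T-k$. Let $t$ be the next stage, $x$ the equilibrium play from $h$, and $\bar x$ a Wardrop equilibrium at $h$.

Consider the following deviation of agent $i$. He draws $x^i_t$ as prescribed, but plays $(1-\tau)x^i_t+\tau\bar x^i_t$. After observing the stage-$t$ actions of the others, he privately simulates the rest of the equilibrium play $x$, as if he had played $x^i_t$. He then follows the schedule $\hat x^i=(1-\tau)x^i+\tau\bar x^i$, which is feasible by convexity. Call the actual outcome $\tilde x$.

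Conditionally on the stage-$t$ draws, $x$ and $\tilde x$ are $i$-plays from histories that differ only in the action of $i$. Hence $\|\sigma(x)-\sigma(\tilde x)\|_{L^2}\le e_{k-1}$. The simulated play $x$ has the equilibrium distribution and the deviation is not profitable, so

$$\mathbb E J^i(x^i,\sigma(x))\le\mathbb E J^i(\hat x^i,\sigma(\tilde x))\le\mathbb E J^i(\hat x^i,\sigma(x))+L_2e_{k-1}.$$

Summing over $i$ and using (1) gives

$$\|\sigma(x)-w(h)\|_{L^2}\le\sqrt{Be_{k-1}}.\tag{2}$$

Now let $\tilde x$ be any $i$-play from $h$. Realize it with the same stage-$t$ actions of the other agents as $x$, and with independent draws otherwise. The same conditioning gives $\|\sigma(x)-\sigma(\tilde x)\|_{L^2}\le e_{k-1}$, and therefore

$$\|\sigma(\tilde x)-w(h)\|_{L^2}\le\sqrt{Be_{k-1}}+e_{k-1}.$$

The left-hand side depends only on the distribution of $\tilde x$. We may thus apply this bound to both plays in the definition of $e_k$. With Lemma 1-2) and $e_{k-1}\le2B$, we obtain

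$$e_k\le2\sqrt{Be_{k-1}}+2e_{k-1}+\frac{2B}M\le5\sqrt{Be_{k-1}}+\frac{2B}M.\tag{3}$$

Since $5\cdot6+2\le36$, induction yields $e_k\le36B\,M^{-1/2^k}$. The claim is (2) with $k=T$.

2) Let $p(z)=Cz+d$. At the last stage each agent's cost is strictly convex in his own action, so the equilibrium actions are deterministic. Let $x,\tilde x$ be the equilibrium outcomes from two histories $h,\tilde h$ of length $T-1$ that differ only in the actions of $i$.

For $j\ne i$, first-order optimality says that $x^j$ minimizes

$$y\mapsto v^j(y)+\big(p(\sigma(x))+C^\top x^j/M\big)^\top y$$

over $\mathcal X^j(h)=\mathcal X^j(\tilde h)$, and likewise for $\tilde x^j$. Adding the two optimality inequalities gives

$$\big(p(\sigma(x))-p(\sigma(\tilde x))\big)^\top(x^j-\tilde x^j)\le-\tfrac1M(x^j-\tilde x^j)^\top C(x^j-\tilde x^j)\le0.$$

Consequently

$$\alpha\|\sigma(x)-\sigma(\tilde x)\|^2\le\tfrac1M\big(p(\sigma(x))-p(\sigma(\tilde x))\big)^\top(x^i-\tilde x^i)\le\tfrac{2RL}M\|\sigma(x)-\sigma(\tilde x)\|.$$

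A last-stage deviation of $i$ moves each average by at most $2R/M$, so $e_1\le6B/M$. Starting (3) from this value gives $e_k\le36B\,M^{-1/2^{k-1}}$ for $k\ge1$, and (2) concludes the proof. ∎

**Remark 1 (Existence).** Theorem 1 does not assert existence. Equilibria do exist if a public random signal is drawn before each stage and the feasible actions depend continuously on the history [4], as they do for polytopes. The proof covers that setting too: one includes the signals in the history and gives the two coupled plays the same signal at stage $t$. □

The recursion (3) loses a square root at every stage. Our main result is that this loss really occurs.

**Theorem 2.** There are absolute constants $c>0$ and $M_0$ for which the statements below hold. All the games in them satisfy Assumptions 1 and 2a) with $R=2$, $\alpha=1/2$ and $L=3/2$. They have $\sigma_{\rm W}=0$ and *exactly one* subgame-perfect equilibrium, which is pure.

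1) For all $M\ge M_0$ and $T\ge1$ there is a game with $\|\sigma(x_{\rm S})\|\ge c\,M^{-1/2^T}$.

2) For all $M\ge M_0$ and $T\ge2$ there is a game with $p(z)=z$ and $\|\sigma(x_{\rm S})\|\ge c\,M^{-1/2^{T-1}}$.

3) Let $k\ge1$, let $M$ be large enough depending on $k$, and let $T\ge\ell_M+4k$. There are line segments $\mathcal X^i$ and quadratic costs $v^i$ with the following property. For every $\xi\in[-c,c]$ there is a price $p$ such that
   - $p(z)-z$ and its derivatives up to order $k$ have norm at most $1/M$, and
   - the first-stage average of $x_{\rm S}$, which is a scalar, equals $\xi$.

   These games also satisfy Assumption 2b) with absolute constants.

For $T\ge2$, the Wardrop equilibrium of each of these games is an exact open-loop Nash equilibrium. □

The games are constructed in Section V, and the proof is completed in the Appendix. The last sentence of the theorem shows that the whole gap is caused by feedback. Statement 3) shows that games with asymptotically identical data can have different limits.

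**Corollary 1.** Let $\Delta(M,T)$ be the supremum of $\|\sigma(x_{\rm S})-\sigma_{\rm W}\|_{L^2}$ over all subgame-perfect equilibria of all games satisfying Assumptions 1 and 2a) with $R\le2$ and $L/\alpha\le3$. For all $M\ge M_0$ and $T\ge1$,

$$c\,M^{-1/2^T}\le\Delta(M,T)\le36\,M^{-1/2^T}.$$

In particular, $\Delta(M,T_M)\to0$ if and only if $\log_2\log_2M-T_M\to\infty$. □

*Proof.* Combine Theorems 1-1) and 2-1), and note that $\log_2M^{-1/2^T}=-2^{\log_2\log_2M-T}$. ∎

### A. Comparison with the literature

The static convergence of Nash to Wardrop equilibria was studied by Haurie and Marcotte [5] and quantified for heterogeneous agents in [1]. For $T=1$, Theorem 1 recovers the order $M^{-1/2}$ of [1]. Lemma 1 is a version of the monotonicity argument used there and by Lasry and Lions [6].

The closest predecessor of Theorem 1 is [3]. It compares open-loop and closed-loop equilibria of two-period games with many players, and identifies uniqueness and regularity of the continuation play as the decisive conditions. Our backward induction builds on that insight. It gives a rate for every horizon and requires neither property of the finite game.

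The general closed-loop convergence theorems for mean-field games [7], [8] use idiosyncratic noise. Cirant, Jackson and Redaelli [9] allow this noise to vanish more slowly than $M^{-1/2}$. They point out that without noise the continuous-time Nash system is not known to be well posed. The deterministic estimates in [10] concern agents who do not react to one another. Anti-folk theorems for repeated games [11], [12] rely on imperfect observation. Here there is no noise of either kind.

Square-root amplification of small incentives is due to Conlon [13], who studied it for the $\varepsilon$-equilibria of finitely repeated games introduced by Radner [14]. Benoît and Krishna [15] sustain cooperation exactly by selecting among several continuation equilibria. Section VII combines these two ideas. Theorem 2 can use neither approximate optimality nor multiplicity. Its incentives come from a contest, reminiscent of the tournaments of Lazear and Rosen [16]. To our knowledge, the exponent $2^{-T}$, its attainment by a unique equilibrium and the resulting threshold are new.

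## V. Games that attain the bound

At each stage, two teams with opposite stakes in the next price pull a common signal in opposite directions. Their efforts cancel, which keeps the signal at the point where every single agent is pivotal. The same efforts add up in a second coordinate. A price movement of order $\epsilon$ at the next stage then induces one of order $\sqrt\epsilon$ at the current stage, and this becomes the prize of the preceding contest.

### Constraints

Fix $K\ge1$ with $M\ge2^{K+1}$. Name the canonical vectors of $\mathbb R^{2K+1}$ as $a_1,\dots,a_K,b_1,\dots,b_{K+1}$. For $t\le K$, the coordinate $b_t$ belongs to stage $t$. All other coordinates belong to the last stage, which will be $K$ or $K+1$. A longer horizon is obtained by appending stages in which every action is zero.

Form disjoint groups $G_1,\dots,G_K$ with $|G_t|=2\lfloor M/2^{t+1}\rfloor$, so that

$$2^{-t-1}\le m_t:=|G_t|/M\le2^{-t}.$$

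Half of the agents in each group have sign $s^i=1$, and half have $s^i=-1$. The schedules of $i\in G_t$ are

$$x^i=y^i(s^ia_t+\theta_tb_t)-s^ib_{t+1},\qquad y^i\in[-1,1],$$

where $\theta_t\in(0,1]$. His only decision is $y^i$, and he takes it at stage $t$. The remaining agents, of whom there is at least one, have $\mathcal X^i=\{0\}$.

Put $u_t:=\sum_{i\in G_t}s^iy^i$ and $Y_t:=\sum_{i\in G_t}y^i$. The fixed terms $s^ib_{t+1}$ cancel, so

$$\sigma(x)=\frac1M\sum_{t=1}^K(u_ta_t+\theta_tY_tb_t).$$

### Cost function

Agent $i\in G_t$ has $v^i(x^i)=\frac{\gamma_t}2(a_t^\top x^i)^2=\frac{\gamma_t}2(y^i)^2$, with $\gamma_t>0$. Fix once and for all a smooth function $\phi$ supported in $[-1,1]$ such that

$$\phi(0)=0,\qquad c_0:=\phi'(0)>0,\qquad|\phi|,|\phi'|,|\phi''|\le\tfrac12.$$

We will arrange that, once all the $y^i$ are chosen, the prices of the coordinates $a_t$, $b_t$ (for $t\le K$) and $b_{K+1}$ are respectively

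$$\frac{g(u_t)}M,\qquad\frac{\theta_tY_t}M,\qquad\mu\,\epsilon_{K+1}\prod_{r=1}^K\phi(\omega_ru_r).\tag{4}$$

Here $|\mu|\le1$, $\epsilon_{K+1}\in(0,1]$ and $\omega_r\ge1$. The function $g$ is smooth, with $g(0)=0$, $0<g'\le1$ and $|g''|\le2g'$.

For $t=K,\dots,1$ we require $\gamma_t\ge\omega_t^2\epsilon_{t+1}$ and define

$$D_t:=\gamma_t+\frac{g'(0)+\theta_t^2}M+\theta_t^2m_t,\qquad\epsilon_t:=\frac{c_0\theta_tm_t\omega_t}{D_t}\,\epsilon_{t+1}.\tag{5}$$

Since $\omega_t\epsilon_{t+1}\le\gamma_t\le D_t$, we have $0<\epsilon_t\le1/2$.

**Lemma 2.** The game among the groups with prices (4) has exactly one subgame-perfect equilibrium. It is pure, and $b_1^\top\sigma(x_{\rm S})=\mu\epsilon_1$. □

*Proof.* Let $P_t:=\mu\prod_{r<t}\phi(\omega_ru_r)$, so that $|P_t|\le1$. We show by backward induction that, after any history of length $t-1$, the equilibrium continuation is unique and makes the price of $b_t$ equal to $\epsilon_tP_t$. For $t=K+1$ this is (4).

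Assume the claim for $t+1$, and drop the index $t$ from $\gamma,\theta,\omega,u,Y$. An agent of $G_t$ with sign $s$ and decision $y$ has cost

$$f=\frac\gamma2y^2+\frac{sy\,g(u)}M+\frac{\theta^2yY}M-s\,\epsilon_{t+1}P_t\,\phi(\omega u).$$

Using $\partial u/\partial y=s$ and $\partial Y/\partial y=1$, we find

$$\frac{\partial f}{\partial y}=\Big(\gamma+\frac{g'(u)+\theta^2}M\Big)y+\frac{s\,g(u)+\theta^2Y}M-\epsilon_{t+1}P_t\,\omega\,\phi'(\omega u),$$

$$\frac{\partial^2f}{\partial y^2}=\gamma+\frac{2g'(u)+sy\,g''(u)+2\theta^2}M-s\,\epsilon_{t+1}P_t\,\omega^2\phi''(\omega u)\ge\frac\gamma2.$$

His expected cost is thus strictly convex however the others randomize, so every equilibrium of the stage is pure. A pure profile is an equilibrium exactly when, for all $i\in G_t$,

$$y^i=\Pi\left[\frac{\epsilon_{t+1}P_t\,\omega\,\phi'(\omega u)-\theta^2Y/M-s^ig(u)/M}{\gamma+(g'(u)+\theta^2)/M}\right].\tag{6}$$

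Agents of equal sign therefore take a common value $y^+$ or $y^-$, and $u=|G_t|(y^+-y^-)/2$. If $u>0$, then $g(u)>0$ and (6) gives $y^+\le y^-$, a contradiction. The case $u<0$ is symmetric. Hence $u=0$, all agents of $G_t$ choose the same $y$, and $Y/M=m_ty$.

The right-hand side of (6) is now non-increasing in $y$, so there is at most one solution. The value

$$y=c_0\,\omega\,\epsilon_{t+1}P_t/D_t\in[-\tfrac12,\tfrac12]$$

is a solution. It makes the price of $b_t$ equal to $\theta m_ty=\epsilon_tP_t$, which completes the induction. Finally, $P_1=\mu$. ∎

## VI. Coupling constraints

We now add the constraint $\sigma_2(x)\le0$ to a two-stage game with scalar actions. It is enforced with the variational equilibria used in [1]. After the first stage, an operator computes a variational Nash equilibrium of the remaining static game. This is a Nash equilibrium for the costs $J^i+\lambda x^i_2$, together with a common dual variable $\lambda$ such that

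$$\lambda\ge0,\qquad\sigma_2\le0,\qquad\lambda\sigma_2=0.$$

Each agent pays $\lambda x_2^i$, and anticipates this procedure when choosing his first action.

**Proposition 1.** For every $M$ divisible by $4$ there is such a game with an affine price, satisfying Assumptions 1 and 2a) with $R=3$ and $\alpha=L=1$, for which the following hold.

1) The variational Wardrop equilibrium has average $0$, and the open-loop variational Nash equilibria have average $O(1/M)$.

2) After every first stage, the second-stage equilibrium and its dual variable are unique.

3) The induced first-stage game has a unique equilibrium, and it satisfies $\sigma_1\ge1/8$. □

*Proof.* Let $N=M/2$ and $p(z)=(z_1,z_2-3)$. There are $N$ traders, half with each sign $s^i=\pm1$, and $N$ suppliers:

$$\text{traders:}\quad x^i=(y^i,\ s^i(y^i-1)),\quad|y^i|\le1,\quad v^i=(y^i)^2,$$

$$\text{suppliers:}\quad x^j=(0,-r^j),\quad|r^j|\le2,\quad v^j=\tfrac12(r^j)^2+\tfrac1N\log\cosh(Nr^j).$$

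1) At $y=r=0$ and $\lambda=3$, the average is zero and both prices, including $\lambda$, vanish. Every agent minimizes his own $v^i$, so this is a variational Wardrop equilibrium. The operator $F_{\rm W}$ is strongly monotone on $\mathcal X$ with constant $1$. By [1, Theorem 1-2)], this equilibrium is unique and every open-loop variational Nash equilibrium is within $3/\sqrt M$ of it. The averages are then within $3/M$.

2) Let $u=\sum_is^iy^i\in[-N,N]$. Only suppliers have a choice at the second stage, and their Nash operator is strongly monotone, so there is at most one variational equilibrium. A supplier's interior optimality condition is

$$(1+1/M)r^j+\tanh(Nr^j)=\sigma_2-3+\lambda.$$

It holds with $r^j=u/N$, $\sigma_2=0$ and $\lambda=3+q(u)>0$, where

$$q(u):=\tanh u+(1+1/M)\,u/N.$$

Since $r^j$ is interior, $\lambda$ is unique as well.

3) A trader's total cost is $y^2+\sigma_1y+s(y-1)q(u)$. Its second derivative in $y$ is

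$$2+2/M+2q'(u)+s(y-1)q''(u),$$

which is positive because $q'>0$ and $|q''|\le1$. All equilibria are therefore pure, and they are characterized by

$$y^i=\Pi\left[\frac{q'(u)-\sigma_1-s^iq(u)}{2+1/M+q'(u)}\right].$$

As in Lemma 2, this forces $u=0$ and a common value $y$, with $\sigma_1=y/2$. The unique solution is $y=q'(0)/(5/2+1/M+q'(0))$. It is at least $1/4$, since $q'(0)\ge1$. ∎

The argument of Theorem 1 breaks down here because one agent can move the dual variable by a constant.

## VII. Charging of electric vehicles

We use the quadratic charging cost considered in [1, Section VI], over $K$ nights of three time slots each. Every vehicle must receive exactly one unit of energy per night.

### Constraints

There are $N$ early and $N$ late vehicles, so $M=2N$. On each night, an early vehicle charges $(1-y^i,y^i,0)$ with $y^i\in[0,1]$. A late vehicle charges $(0,z^j,1-z^j)$ with $z^j\in[0,\frac12]$.

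Each night is one stage, except that on the last night the first slot is observed before the other two are decided. Thus $T=K+1$.

### Cost function

In slot $s$ of each night, vehicle $i$ pays

$$\tfrac12(x^i_s)^2+(d_s+2\sigma_s)x^i_s,\qquad(d_1,d_2,d_3)=\big(\tfrac{13}{18},0,\tfrac59\big).$$

The first-order conditions show that the Wardrop equilibrium is $y^i=y_0:=5/9$ and $z^j=1/2$ on every night.

### A. Theoretical guarantees

**Proposition 2.** For all sufficiently large even $M$, uniformly in $K\ge1$, the following hold.

1) Every subgame-perfect equilibrium satisfies $\|\sigma(x_{\rm S})-\sigma_{\rm W}\|_{L^2}\le6\sqrt K\,M^{-1/2^{T-1}}$.

2) Some pure subgame-perfect equilibrium, whose strategies depend only on past average loads, has a first-slot average load at distance at least $\frac1{200}M^{-1/2^{T-2}}$ from the Wardrop load. □

The proof is in the Appendix. For $K>\ell_M$ the distance in 2) is at least $1/400$, however large the fleet is.

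## VIII. Conclusions

For strongly monotone Lipschitz prices and bounded convex individual constraints, the worst-case distance between subgame-perfect and Wardrop averages has order $M^{-1/2^T}$. What matters is the number of times agents observe and replan, since the number of time slots within a stage does not enter the exponent. The lower bounds use exact observation of the past, and their constants have not been optimized. For affine prices and data independent of $M$, our results leave the worst exponent between $2^{-(T-1)}$ and $2^{-(T-2)}$.

## Appendix: Proofs

### Proof of Lemma 1

Existence follows from Kakutani's theorem, applied to $x\mapsto\prod_i\operatorname{argmin}_{\mathcal X^i(h)}J^i(\cdot,\sigma(x))$. We prove (1) for an arbitrary Wardrop equilibrium $\bar x$, with $w=\sigma(\bar x)$. Uniqueness of the average then follows, because the right-hand side of (1) is non-positive when $x$ is another Wardrop equilibrium.

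1) In case a), optimality of $\bar x^i$ gives

$$J^i(x^i,\sigma(x))-J^i(\bar x^i,\sigma(x))\ge(p(\sigma(x))-p(w))^\top(x^i-\bar x^i).$$

The average over $i$ of the right-hand side is at least $\alpha\|\sigma(x)-w\|^2$, and $B/L_2=1/\alpha$.

In case b), we have $F_{\rm W}(\bar x)^\top(x-\bar x)\ge0$. By the Lipschitz gradient bound and strong monotonicity, the sum in (1) is at least

$$\tau F_{\rm W}(x)^\top(x-\bar x)-\frac{L\tau^2}2\|x-\bar x\|^2\ge\frac{\alpha^2}{2L}\|x-\bar x\|^2\ge\frac{\alpha^2M}{2L}\|\sigma(x)-w\|^2.$$

2) Let $i$ be the agent in question, and let $x,\tilde x$ be Wardrop equilibria at $h,\tilde h$, with averages $w,\tilde w$. Every $j\ne i$ has the same feasible set at both histories.

In case a), adding his two optimality inequalities gives $(p(w)-p(\tilde w))^\top(x^j-\tilde x^j)\le0$. Hence

$$\alpha\|w-\tilde w\|^2\le\tfrac1M(p(w)-p(\tilde w))^\top(x^i-\tilde x^i)\le\tfrac{2RL}M\|w-\tilde w\|.$$

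In case b), let $x'$ be $\tilde x$ with the schedule of $i$ replaced by $x^i$. The $i$-th component of $x-x'$ is zero, so optimality of the other agents gives $F_{\rm W}(x)^\top(x-x')\le0\le F_{\rm W}(\tilde x)^\top(x-x')$. Since $\|\sigma(x')-\tilde w\|\le2R/M$,

$$\alpha\|x-x'\|^2\le(F_{\rm W}(\tilde x)-F_{\rm W}(x'))^\top(x-x')\le\tfrac{2RL}{\sqrt M}\|x-x'\|.$$

Therefore $\|w-\tilde w\|\le\|x-x'\|/\sqrt M+2R/M\le4RL/(\alpha M)\le2B/M$. ∎

### Proof of Theorem 2

We first realize the prices (4) in two ways, and then choose the parameters.

*A nonlinear price.* Let the last stage be $K$, and set

$$p(z)=z+\mu\,\epsilon_{K+1}\prod_{t=1}^K\phi(\omega_tM\,a_t^\top z)\;b_{K+1}.\tag{7}$$

Then (4) holds with $g(u)=u$.

*The identity price.* Let the last stage be $K+1$, and let $p(z)=z$. Put $\nu:=1/(4K+4)$ and define on $\mathbb R^{K+1}$

$$\Psi(U):=\nu\Big[\sum_{t=0}^K\sqrt{1+U_t^2}-\frac12\prod_{t=0}^K\phi(U_t)\Big].$$

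The product vanishes outside $[-1,1]^{K+1}$, and its Hessian has norm at most $(K+1)2^{-K-1}\le1/2$. On that cube, the Hessian of the sum is at least $2^{-3/2}I\succ\frac14I$. Hence $0\prec\nabla^2\Psi\preceq\frac12I$ everywhere.

The convex conjugate $\Psi^*$ is consequently strongly convex with constant $2$. It is finite and continuous on $(-\nu,\nu)^{K+1}$, because $\Psi(U)-\nu\sum_t|U_t|$ is bounded.

Give one of the idle agents the schedules $r_0b_{K+1}+\sum_{t=1}^Kr_ta_t$, with $|r_t|\le\nu M/\sqrt{1+M^2}$ for $0\le t\le K$, and the convex cost

$$v(r)=\big(\Psi^*(-r)-\|r\|^2\big)/M.$$

He is the only agent with a choice at stage $K+1$. With $U=(0,u_1,\dots,u_K)$, his total cost is $(\Psi^*(-r)+U^\top r)/M$. Its unique minimizer is $r=-\nabla\Psi(U)$, that is,

$$r_0=\frac{\nu c_0}2\prod_{t=1}^K\phi(u_t),\qquad r_t=-\frac{\nu u_t}{\sqrt{1+u_t^2}}\quad(t\ge1).$$

This point is feasible since $|u_t|\le M$. Thus (4) holds with

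$$\mu=\omega_t=1,\qquad\epsilon_{K+1}=\frac{\nu c_0}{2M},\qquad g(u)=u-\frac{\nu u}{\sqrt{1+u^2}}.$$

This $g$ is admissible, because $7/8\le g'\le1$ and $|g''|\le3/8$.

*Wardrop and open-loop equilibria.* In both realizations all schedules have norm at most $2$. At $y=0$ and $r=0$, the average and the price are zero. Every agent then minimizes his individual cost. For the additional agent this follows from $\nabla\Psi(0)=0$ and strong convexity of $\Psi^*$. Hence $\sigma_{\rm W}=0$.

The same profile is an open-loop Nash equilibrium, provided $K\ge2$ in the case of (7). Indeed, a unilateral change by $i\in G_t$ leaves the price of $b_{t+1}$ at zero, so his cost is a positive multiple of $(y^i)^2$. The additional agent's best response to $U=0$ is $r=0$.

For the estimates below, define

$$\beta_t:=c_02^{-t-3}\le\frac{c_0m_t}4,\qquad c_1:=\prod_{t\ge1}\beta_t^{\,2^{1-t}}=\frac{c_0^2}{1024}.$$

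*Statements 1) and 2).* Take $\mu=\omega_t=1$ and write $\epsilon_{K+1}=\rho/M$.

- For 1), use (7) with $K=\min\{T,\ell_M\}$ and $\rho=1$. The map $p(z)-z$ has Lipschitz constant at most $\sqrt K\,2^{-K}\le1/2$, so $\alpha=1/2$ and $L=3/2$ are valid.
- For 2), use the identity price with $K=\min\{T-1,\ell_M\}$. Here $\rho=c_0/(8K+8)$.

Choose recursively $\gamma_t=\theta_t^2=\max\{\epsilon_{t+1},1/M\}$. Then $D_t\le4\gamma_t$, and (5) gives

$$\epsilon_t\ge\beta_t\min\{\sqrt{\epsilon_{t+1}},\ \sqrt M\,\epsilon_{t+1}\}.$$

Since $2^K\le2\log_2M$, there is an absolute $M_0$ beyond which $M\ge2^{K+1}$ and $\rho\beta_t\ge M^{-1/2}$ for all $t\le K$. It follows that $\epsilon_K\ge\beta_K\rho M^{-1/2}\ge1/M$. By induction, $\epsilon_t\ge\beta_t\sqrt{\epsilon_{t+1}}\ge1/M$ for all $t<K$. Therefore

$$\epsilon_1\ge c_1\,\rho^{2^{1-K}}M^{-1/2^K}\ge\frac{c_0c_1}{16}M^{-1/2^K}.$$

If $K=\ell_M$, then $M^{-1/2^K}\ge1/2$. In all cases Lemma 2 gives the two statements with $c:=c_0c_1/32$.

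*Statement 3).* Use (7) with

$$K=\ell_M+4k,\qquad\gamma_t=\theta_t=1,\qquad\epsilon_{K+1}=M^{-2k-1},\qquad\omega_t=\min\{M,\epsilon_{t+1}^{-1/2}\}.$$

Every partial derivative of order $j\le k$ of $p(z)-z$ is bounded by $C_k2^{-K}M^{2j-2k-1}$, where $C_k$ depends only on $k$ and $\phi$. At most $K^j$ of them are non-zero. As $K\to\infty$ with $M$, all derivatives up to order $k$ have norm at most $1/M$ for large $M$.

In particular, Assumption 2a) holds. Each $v^i$ is strongly convex on $\mathcal X^i$ with constant $1/2$ and $p$ is monotone, so Assumption 2b) holds with absolute constants too.

Now $D_t\le4$, so

$$\epsilon_t\ge\beta_t\min\{M\epsilon_{t+1},\ \sqrt{\epsilon_{t+1}}\}.$$

For large $M$ we have $M\ge2^{K+1}$ and $\beta_t\ge M^{-1/2}$ for all $t\le K$. Hence $\epsilon_t\ge\min\{M^{1/2}\epsilon_{t+1},M^{-2}\}$. After $4k$ steps the second term takes over, so $\epsilon_t\ge M^{-2}$ for all $t\le\ell_M+1$. Then $\epsilon_t\ge\beta_t\sqrt{\epsilon_{t+1}}$ for $t\le\ell_M$, and

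$$\epsilon_1\ge c_1M^{-2/2^{\ell_M}}\ge c_1/4\ge c.$$

Apply Lemma 2 with $\mu=\xi/\epsilon_1$. ∎

### Proof of Proposition 2

Statement 1) is Theorem 1-2) with $R=\sqrt K$ and $L=\alpha=2$. For 2), put $\eta:=1/N$ and let $\bar y,\bar z$ be the averages of the two groups on a given night. All asymptotics refer to $\eta\to0$ and do not involve $K$.

*A single night.* The marginal cost of a late vehicle is

$$(1+\eta)(2z^j-1)+(2\bar z-1)+\bar y-y_0.$$

Given $\bar y$, the late vehicles are therefore in equilibrium at

$$z^j=\tfrac12-\kappa(\bar y-y_0)_+,\qquad\kappa:=1/(4+2\eta).\tag{8}$$

If they play $1/2$, an early vehicle choosing $y$ has cost

$$A(y,\bar y):=\tfrac12y^2+\tfrac12(1-y)^2+(d_1+1-\bar y)(1-y)+(\bar y+\tfrac12)y.$$

If they observe $\bar y$ and respond by (8), his cost is $A(y,\bar y)-\kappa y(\bar y-y_0)_+$.

Suppose all early vehicles play $y_0+\delta$ and the late ones follow (8). Up to a constant, each early vehicle pays

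$$S(\delta)=\delta/9+3\delta^2-\kappa(y_0+\delta)(\delta)_+.$$

If one early vehicle changes his action by $\xi$, then $A$ changes by

$$G(\delta)\xi+(1+2\eta)\xi^2,\qquad G(\delta):=\eta/9+(4+2\eta)\delta,$$

while $A-\kappa y(\bar y-y_0)$ changes by

$$H(\delta)\xi+(1+2\eta-\kappa\eta)\xi^2,\qquad H(\delta):=G(\delta)-\kappa\delta-\kappa\eta(y_0+\delta).$$

The zeros of $G$ and $H$ are respectively

$$\delta_{\rm lo}=-\frac\eta{36+18\eta},\qquad\delta_{\rm hi}=\frac\eta{135}(1+o(1)).$$

The value $\delta_{\rm lo}$, with $z^j=1/2$, is an equilibrium of a night played in one stage.

Both $\delta_{\rm lo}$ and $\delta_{\rm hi}$, with the response (8), are subgame-perfect equilibria of the last night. A deviation with $|\xi|\le1/200$ does not change the sign of $\bar y-y_0=\delta+\eta\xi$, so it costs at least $\xi^2$. A larger deviation costs at least $\xi^2-O(\eta)>0$.

*The strategies.* Define $\zeta_1:=-\delta_{\rm lo}$ and $\zeta_k:=\sqrt{\zeta_{k-1}}/10$. Then

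$$\zeta_k=\tfrac1{100}(100\zeta_1)^{2^{1-k}},$$

and for large $N$ we have $\eta\le\zeta_k\le1/100$ whenever $k\ge2$.

Number the nights backwards, so that night $1$ is the last. On night $k$, early vehicles play $y_0-\zeta_k$ if all previous first-slot loads were as prescribed. Otherwise they play $y_0+\delta_{\rm lo}$ when $k\ge2$, and $y_0+\delta_{\rm hi}$ when $k=1$. Late vehicles play $1/2$ when $k\ge2$, and (8) when $k=1$.

*Verification.* The horizon is finite, so it suffices to check deviations at a single stage. Late vehicles play best responses and do not affect later nights. After a deviation, and on the last night, an equilibrium of each remaining night is played regardless of further history. It remains to consider an early vehicle on a night $k\ge2$ with no previous deviation.

A change $\xi\ne0$ alters his cost on that night by at least

$$\xi^2-\big(|G(-\zeta_k)|+\kappa\eta\big)|\xi|\ge\xi^2-5\zeta_k|\xi|.$$

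He thus gains at most $25\zeta_k^2/4=\zeta_{k-1}/16$. The change is visible in the first-slot load. On each later night $j\ge2$ he then loses

$$S(\delta_{\rm lo})-S(-\zeta_j)\ge\Big(\frac19-\frac3{100}-\frac1{324}\Big)\zeta_j\ge\frac{\zeta_j}{15},$$

and on the last night he loses

$$S(\delta_{\rm hi})-S(\delta_{\rm lo})=\Big(\frac19-\frac1{135}+o(1)\Big)\zeta_1\ge\frac{\zeta_1}{15}.$$

The loss on night $k-1$ alone exceeds the gain, so the profile is subgame perfect.

Its first-slot average load differs from the Wardrop load by $\zeta_K/2$. Since $100\zeta_1\ge1/M$ and $K=T-1$, this is at least $\frac1{200}M^{-1/2^{T-2}}$. ∎
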